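\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{propos}[defn]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\fW}{\mathbb{W}}
\newcommand{\fF}{\mathbb{F}}
\newcommand{\fM}{\mathbb{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathscr{M}}
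\newcommand{\sN}{\mathscr{N}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\sgd}{\hat{\mu}^{\mathrm{SGD}}}
\allowdisplaybreaks

\title{Generalization Properties of SGD-trained Diffusion Models of Near-linear Size for Intrinsically Low-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Berthet and Bartlett bounded the Wasserstein-$p$ error of a diffusion model trained on $n$ samples by $\widetilde{\cO}(n^{-1/d})$, for every $d$ above the $(p,q)$-Wasserstein dimension of the target $\mu$ on $\Real^D$. Their theorem needs the exact minimizer of a nonconvex loss, a network with $n^{\Theta(D/d)}$ weights, and $n^{\Theta(D/d)}$ Monte Carlo draws. We remove these three requirements. We study a network with a random, data-independent hidden layer, whose output layer is trained from zero by stochastic gradient descent on the denoising loss. With $n\operatorname{poly-log}(n)$ weights and draws, it generates a law within $\cO(n^{-1/d})$ of $\mu$ in expected Wasserstein-$p$ distance. This holds for all $p\ge1$ and $d>2p$, as soon as $\mu$ can be approximated at that rate by $n$ equally weighted points. The condition allows heavy tails and can give a strictly better exponent than the $(p,q)$-Wasserstein dimension. The rate is minimax optimal, and the numbers of draws and of stored bits are optimal up to logarithmic factors, whose degree grows linearly with $D$. A single model of size $n^{1+o(1)}$ attains the rate for all $p$, $d$ and $\mu$ at once.
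\end{abstract}

\section{Introduction}
A diffusion model \citep{ho,song} learns to predict the Gaussian noise that was added to a data point, and then uses the prediction to turn pure noise into new data. The second step is well understood. If the score is accurate in mean square, the sampler is accurate for essentially any target \citep{chen,benton}.

Statistical theory asks how many observations the first step needs. \citet{oko} obtained nearly minimax rates for Besov densities. Rates governed by an intrinsic dimension are known for densities on manifolds \citep{tang,fu} and on unions of subspaces \citep{wu}. The most general result, and the starting point of this paper, is Theorem~13 of \citet{cbb}. It assumes only a finite $q$-th moment and bounds the expected Wasserstein-$p$ error by $n^{-1/d}\operatorname{poly-log}(n)$ for $d>d^\star_{p,q}(\mu)$, a dimension that extends the one of \citet{weed}. A counterpart for flow matching on compact supports appears in \citet{cbbflow}.

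In both of these theorems the ambient dimension $D$ leaves the rate but remains in the exponent of the cost. For fixed $p$ and $q$, the network and the Monte Carlo sample have size $n^{\Theta(D/d)}$. The network must also be a global minimizer of the training loss, and \citet{cbb} leave the optimization error open. \citet{mu} have since constructed score approximations whose size depends on the Minkowski dimension of a compact support, but the weights are built from the target and are not learned. Gradient training of score networks has been studied through the neural tangent kernel \citep{han} and in high-dimensional limits \citep{george,latourelle}. We know of no result in which a gradient method reaches the intrinsic Wasserstein rate of a general measure.

\subsection{Contributions}
We prove such a result, at a nearly optimal cost in weights and draws.
\begin{itemize}
\item Theorem~\ref{mainthm} bounds the error of the law generated by the averaged iterate of stochastic gradient descent (SGD). The optimization error is included, and the architecture uses no information about the geometry of $\mu$.
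\item The numbers of weights and Monte Carlo draws fall from $n^{\Theta(D/d)}$ to $\widetilde{\cO}(n)$. For weights of logarithmic precision, neither number can be reduced by more than a poly-logarithmic factor (Proposition~\ref{lower}).
\item The rate is $n^{-1/d}$, with no logarithm. It holds whenever the empirical measure converges at this rate, and one model attains it without knowledge of $p$, $d$ or any moment of $\mu$ (Corollary~\ref{maincor}).
\item The main new tool is a training bound that holds separately on each cell of a grid at the scale of the noise (Theorem~\ref{training}). It rests on the observation that weight decay on band-limited features selects an explicit regularized score.
\end{itemize}

\subsection{Organization}
Section~\ref{example} illustrates the gain on one distribution. Section~\ref{background} specifies the model, and Section~\ref{intrinsic} discusses the relevant dimension. Section~\ref{theory} contains the main theorem, an outline of its proof and the lower bound. Section~\ref{conclusions} lists the limitations. Complete proofs are in the appendices.

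\section{A Proof of Concept Example}\label{example}
Let $\mu$ have density proportional to $(1+\|x\|^2)^{-3}$ on a three-dimensional coordinate subspace of $\Real^D$. This is a Student law, with finite moments of every order $q<3$. Appendix~\ref{ap_dim} shows that $d^\star_{1,q}(\mu)>5.38$ for all $1<q<3$. The theorem of \citet{cbb} therefore guarantees no better than $n^{-1/5.38}$ in Wasserstein-$1$ distance, using $n^{\Theta(D)}$ weights and exact minimization. Corollary~\ref{maincor} gives $n^{-1/3}$, using $\widetilde{\cO}(n)$ weights and $\widetilde{\cO}(n)$ gradient steps.

\section{Background}\label{background}
\subsection{Notation}
The Euclidean (or Frobenius) norm is $\|\cdot\|$, and $[x]_r$ is the projection of $x$ onto the closed ball of radius $r$ about the origin. We write $\gamma_D$ for the standard Gaussian law, $\sM_p(\mu)=(\int\|x\|^p\diff\mu)^{1/p}$, and $\hmu_n=\frac1n\sum_i\delta_{X_i}$. The Wasserstein distance $\fW_p(\mu,\nu)$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. The $\epsilon$-covering number of a set $S$ in the maximum norm is $\cN(\epsilon;S)$, and $\sN_\epsilon(\mu,\tau)=\inf\{\cN(\epsilon;S):\mu(S)\ge1-\tau\}$.

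The model has two integer parameters, a training budget $m$ and a grid size $N$. Throughout, $\ell=\log m$. We write $a\precsim b$ if $a\le C\ell^cb$, where $c$ depends only on $D$ and $C$ only on $D$ and $p$. A quantity is \emph{negligible} if, for every $r$, it is at most $C_{r,D}\,m^{-r}$. For instance, $\gamma_D(\|z\|>\ell)$ is negligible. The symbols $\lesssim$, $\asymp$ and $\cO$ hide constants, and $\widetilde{\cO}$ also hides powers of $\log n$.

\subsection{Score Matching Diffusion Models}\label{model}
\paragraph{Forward Process}
Let $\nu=\frac1n\sum_i\delta_{[X_i]_m}$. We index the forward process by its noise variance:
\[
\hX_v=\hX_0+W_v,\qquad \hX_0\sim\nu,
\]
where $W$ is a Brownian motion. Dividing by $\sqrt{1+v}$ and setting $1+v=\exp(2\int_0^t\beta_\tau\diff\tau)$ gives the Ornstein--Uhlenbeck process used by \citet{cbb}.

\paragraph{Partition}
Put $K=\lceil2\log_2m\rceil$ and $\sigma_k=2^k$. As in \citet{oko}, the noise levels are split into dyadic blocks. Block $k$, for $-K\le k<K$, consists of the variances
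\[
v=\sigma_k^2\,w(\theta),\qquad w(\theta)=\tfrac12(5+3\cos\theta)\in[1,4].
\]
Let $\Theta=\{\pi i/N:0\le i<2N\}$. Taking $\theta\in\Theta$ in every block gives a grid $4^K=v_0>\dots>v_{2KN}=4^{-K}$. Within block $k$, we have $v_i-v_{i+1}\le5\sigma_k^2/N$.

\paragraph{Score Network}
Let $\Omega=2\lceil\ell^3\rceil$ and $\fF=[-\Omega,\Omega]^D\times\{-\Omega,\dots,\Omega\}$. Draw $\omega_1,\dots,\omega_{2m}$ independently and uniformly from $\fF$. The hidden layer consists of the random Fourier features \citep{rahimi}
\[
\Phi(\xi)=(2m)^{-1/2}\big(\cos\langle\omega_i,\xi\rangle,\ \sin\langle\omega_i,\xi\rangle\big)_{i\le2m},\qquad \xi=(x,\theta)\in\Real^D\times\Theta .
\]
Thus $\|\Phi(\xi)\|=1$. Each block has its own output layer $a\in\Real^{4m\times D}$.

\paragraph{Score Matching}
A Monte Carlo draw is a triple $(\hX_0,\theta,Z)\sim\nu\otimes\mathrm{Unif}(\Theta)\otimes\gamma_D$. In block $k$ it gives the input
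\begin{equation}\label{input}
\xi=\big(\hX_0/\sigma_k+\sqrt{w(\theta)}\,Z,\ \theta\big)
\end{equation}
and the denoising loss $\frac12\|a^\top\Phi(\xi)-Z\|^2$. We take $2m$ independent draws, shared by all blocks. In each block we run SGD with step size $1/4$ and weight decay $\lambda=\ell^2/m$:
\begin{equation}\label{sgd}
a_0=0,\qquad a_{t+1}=a_t-\tfrac14\Big(\Phi(\xi_t)\big(a_t^\top\Phi(\xi_t)-Z_t\big)^\top+\lambda a_t\Big).
\end{equation}
The noise predictor of block $k$ is $\hat f_k=\bar a^\top\Phi$, where $\bar a=\frac1m\sum_{t=m}^{2m-1}a_t$.

\paragraph{Reverse Process}
Start from $\hY_{v_0}\sim\cN(0,(1+v_0)I_D)$. If $v_i=\sigma_k^2w(\theta)$ with $\theta\in\Theta\cap[0,\pi)$, set
\begin{equation}\label{sampler}
\hY_{v_{i+1}}=\hY_{v_i}-c_i\,\frac{v_i-v_{i+1}}{\sqrt{v_i}}\,\big[\hat f_k(\hY_{v_i}/\sigma_k,\theta)\big]_\ell+\sqrt{v_i-v_{i+1}}\,Z_i',
\end{equation}
with independent $Z_i'\sim\gamma_D$ and $c_i=2\sqrt{1+v_i}/(\sqrt{1+v_i}+\sqrt{1+v_{i+1}})\in[1,1+2/N]$. After division by $\sqrt{1+v}$, this is the exponential integrator of \citet{cbb}. Let $R\le m$ be the least positive integer with $\nu(\|x\|>R)\le1/m$. The estimator $\sgd$ is the law of $[\hY_{4^{-K}}]_R$, given the data and the trained network.

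In total, the model uses $2m$ draws, $\cO(m\log m)$ gradient steps, $\cO(Dm\log m)$ weights and $\cO(N\log m)$ sampling steps.

\section{Intrinsic Data Dimension}\label{intrinsic}
For $1\le p<q$, \citet{cbb} define
\[
d^\star_{p,q}(\mu)=\inf\Big\{s>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\sN_\epsilon\big(\mu,\epsilon^{\frac{spq}{(q-p)(s-2p)}}\big)}{\log(1/\epsilon)}\le s\Big\}.
\]
We work instead with the error of the best equal-weight approximation, studied for example by \citet{chevallier} and \citet{boedihardjo}.

\begin{defn}\normalfont
Let $b_{n,p}(\mu)=\min_{x_1,\dots,x_n}\fW_p(\mu,\frac1n\sum_i\delta_{x_i})$. The class $\cP_{p,d}(A)$ consists of the laws on $\Real^D$ with $\sM_p(\mu)\le A$ and $b_{n,p}(\mu)\le An^{-1/d}$ for all $n\ge1$. We put
\[
d_p(\mu)=\inf\{d>2p:\ \mu\in\cP_{p,d}(A)\text{ for some }A\}.
\]
\end{defn}

\begin{propos}\label{relation}
Let $p\ge1$, $d>2p$ and $\sM_p(\mu)<\infty$.
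\begin{enumerate}
\item[(a)] $\E\fW_p(\mu,\hmu_n)=\cO(n^{-1/d})$ if and only if $\mu\in\cP_{p,d}(A)$ for some $A$.
\item[(b)] If $q\ge2p$ and $\sM_q(\mu)<\infty$, then $d_p(\mu)\le d^\star_{p,q}(\mu)$.
\item[(c)] If $\cN(\epsilon;\fM)\lesssim\epsilon^{-d}$ for $\epsilon\le1$, then all laws on $\fM$ belong to a single class $\cP_{p,d}(A)$.
\item[(d)] If $p<q<2p$, there is a law with $\sM_q(\mu)<\infty$ and $d^\star_{p,q}(\mu)=2p<\frac{pq}{q-p}\le d_p(\mu)$.
\end{enumerate}
\end{propos}

Section~\ref{example} shows that the inequality in (b) can be strict. Parts (a) and (d) show that Theorem~10 of \citet{cbb}, the bound on $\hmu_n$ from which their main theorem is deduced, can fail when $q<2p$. This does not affect $p=1$, since their main theorem assumes $q>2$. By (a), our assumption covers every case in which that bound is true.

\section{Theoretical Analyses}\label{theory}
\subsection{Assumptions}
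\begin{ass}\label{a1}
$X_1,\dots,X_n$ are i.i.d.\ from $\mu\in\cP_{p,d}(A)$, where $p\ge1$ and $d>2p$.
\end{ass}
No density, manifold or bounded support is required. The second assumption concerns only the parameters of the algorithm.
\begin{ass}\label{a2}
$m\ge3$ and $(\log m)^9\le N\le m$.
\end{ass}

\subsection{Main Result}
The bound has one term for the data, one for training and one for sampling. The expectation is over the data, the hidden layer and the Monte Carlo draws.

\begin{theorem}[Error rates for SGD-trained diffusion models]\label{mainthm}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\E\fW_p(\mu,\sgd)\le C_0A\,n^{-1/d}+C(\log m)^c\big(m^{-1/d}+N^{-1/(2p)}\big),
\]
where $C_0=C_0(p,d)$, $c=c(D)$ and $C=C(D,p,d,A)$. The bound remains true if $\Phi$ is replaced, in training and in sampling, by a suitable data-independent ReLU network of depth $\cO(\log^2m)$ with $\cO(m(D+\log^2m))$ nonzero weights. It also remains true if the trained weights are rounded to $\cO(\log m)$ bits.
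\end{theorem}

Substituting values of $m$ and $N$ gives the following.

\begin{cor}\label{maincor}
Under Assumption~\ref{a1}, $\E\fW_p(\mu,\sgd)=\cO(n^{-1/d})$ as $n\to\infty$, for either of the choices
\begin{enumerate}
\item[(a)] $m\asymp n(\log n)^{cd}$ and $N\asymp n^{2p/d}(\log n)^{2pc}$;
\item[(b)] $m=N=\lceil n\,e^{(\log\log n)^2}\rceil$, which depends on $n$ alone.
\end{enumerate}
In particular, this holds for every $d>d^\star_{p,q}(\mu)$ when $q\ge2p$ and $\sM_q(\mu)<\infty$.
\end{cor}

\paragraph{Comparison with the Existing Bound}
For fixed $p$ and $q$, the two guarantees compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \citet{cbb} & Corollary~\ref{maincor}(a)\\
\hline
Training & global minimizer & averaged SGD from zero\\
Error & $n^{-1/d}\operatorname{poly-log}(n)$ & $n^{-1/d}$\\
Range of $d$ & $d>d^\star_{p,q}(\mu)$ & $d>d_p(\mu)$\\
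Weights & $n^{\Theta(D/d)}$ & $\widetilde{\cO}(n)$\\
Monte Carlo draws & $n^{\Theta(D/d)}$ & $\widetilde{\cO}(n)$\\
Sampling steps & $\widetilde{\cO}(n^{2p/d+2/(d(q-p))})$ & $\widetilde{\cO}(n^{2p/d})$\\
\hline
\end{tabular}
\end{center}

\paragraph{Inference for Data Supported on a Manifold}
Proposition~\ref{relation}(c) applies to compact differentiable manifolds and self-similar sets of dimension $d>2p$. For every law on such a set the error is $\cO(n^{-1/d})$, with no slack in the exponent.

\paragraph{Dependence on the Ambient Dimension}
The first term in Theorem~\ref{mainthm} does not involve $D$, even through its constant. The other two terms do, and the proof gives $c=\cO(D)$. They can be reduced by increasing $m$ and $N$, without collecting more data.

\subsection{Proof Sketch of the Main Result}
In this subsection $m$ is large and Assumption~\ref{a2} holds. Lemma~\ref{oracle} and Theorem~\ref{training} are conditional on the data, and their constants do not depend on $\nu$.

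\subsubsection{Error Decomposition}
The \emph{cells} of block $k$ are the translates of $Q_0=[-\sigma_k/2,\sigma_k/2)^D$ by $\sigma_k\mathbb{Z}^D$. The function $\psi(x)=x\wedge\sqrt{x/m}$ is increasing, concave and subadditive. Summing over the cells of block $k$, define
\[
\Psi_k(\nu)=\sum_{Q\ne Q_0}\psi(\nu(Q)),\qquad \Delta_k=\sum_Q\big(\nu(Q)\wedge m^{-1}\big).
\]
Then $m^{-1}\le\Delta_k\le1\wedge(\Psi_k(\nu)+m^{-1})$. Finally, let
\[
\cR_m(\nu)=\sum_{k=-K}^{K-1}\sigma_k^p\Psi_k(\nu)+\int_0^\infty pt^{p-1}\big(\nu(\|x\|>t)\wedge m^{-1}\big)\diff t .
\]

\begin{lemma}[Oracle inequality]\label{oracle}
$\E\fW_p^p(\nu,\sgd)\precsim\ell^p\big(\cR_m(\nu)+\sM_p^p(\nu)N^{-1/2}+m^{-1}\big)$.
\end{lemma}

An error made at noise level $\sigma$ moves the output by about $\sigma$, an idea used by \citet{oko} for $p=1$. We combine it with a form of Girsanov's bound that is restricted to an event. This removes the central cell $Q_0$ from $\Psi_k$, which is what makes heavy tails affordable.

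\subsubsection{Generalization Gap}
\begin{lemma}\label{gap}
Let $\mu\in\cP_{p,d}(A)$ with $d>2p$. There are $C_0=C_0(p,d)$ and $C=C(D,p,d,A)$ such that
\begin{enumerate}
\item[(a)] $\E\fW_p(\mu,\hmu_n)\le C_0An^{-1/d}$;
\item[(b)] $\int\|x\|^p\one\{\|x\|>Cm^{1/p-1/d}\}\diff\mu\le Cm^{-p/d}$;
\item[(c)] $\cR_m(\mu)\le C\ell^{p+1}m^{-p/d}$.
\end{enumerate}
\end{lemma}
Comparisons between $\hmu_n$ and the numbers $b_{n,p}$ are the subject of \citet{boedihardjo}. We claim no novelty for (a) and include a proof for completeness.

\subsubsection{Approximation and Optimization Error}
Fix a block $k$. Let $u(\cdot,\theta)$ be the density of $\hX_0/\sigma_k+\sqrt{w(\theta)}Z$, and let
\[
f_k^\star=\E[Z\mid\xi]=-\sqrt{w(\theta)}\,\nabla_xu/u
\]
be the ideal noise predictor. Put $V=(\Omega/\pi)^D(2\Omega+1)$ and $\rho=V\lambda$, so that $m^{-1}\le\rho\precsim m^{-1}$. We show that SGD learns
\[
g_k=-\sqrt{w(\theta)}\,\frac{\nabla_xu}{u+\rho}.
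\]

\begin{theorem}\label{training}
Let $(\hX_0,\theta,Z)$ be a fresh draw, with $\xi$ as in \eqref{input}, and let $Q$ range over the cells of block $k$.
\begin{enumerate}
\item[(a)] $\|g_k\|\le C\sqrt\ell$, and $g_k$ is $C\ell^{3/2}$-Lipschitz on $\Real^{D+1}$, where $C=C(D)$.
\item[(b)] $\E\big[\|(g_k-f_k^\star)(\xi)\|^2\one\{\hX_0\in Q\}\big]\precsim m^{-1}$, also when $\theta$ is fixed at any real value.
\item[(c)] $\|[\hat f_k]_\ell-g_k\|\le\alpha_k+\beta_k$ on $\Real^D\times\Theta$, for nonnegative functions determined by the training run that satisfy
\[
\E\big[\alpha_k^2(\xi)\one\{\hX_0\in Q\}\big]\precsim m^{-1}\quad\text{for every }Q,\qquad \E\beta_k^2(\xi)\precsim\Delta_k^2 .
\]
\end{enumerate}
\end{theorem}

A global squared-error bound of order $\Delta_k$ would not suffice. Through Pinsker's inequality it gives $\sqrt{\Delta_k}$, which can exceed $\sum_Q\psi(\nu(Q))$ by a power of $m$. Theorem~\ref{training} says that each cell is learned as though it had its own parameters, although every feature is global. Interference between cells enters only through $\beta_k$, whose mean square is of the second order $\Delta_k^2$.

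Scores with a regularized denominator are used as estimators in empirical Bayes \citep{jiang,wibisono}. Here one arises from weight decay. The smoothness that Gaussian noise gives to the score has been used for approximation by \citet{gatmiry}, by \citet{mu} and in the preprint \citet{analytic}.

\subsection{Discussions on Minimax Lower Bounds}
A standard counting argument shows that the rate and the cost are both essentially optimal. For $s_2=0$, bounds of this kind appear in \citet{singh}.

\begin{propos}\label{lower}
Let $\cN(\epsilon;\fM)\asymp\epsilon^{-d}$ for $\epsilon\le1$. Suppose that an estimator $\tilde\mu$ is determined by data-independent randomness, by $s_1$ observations whose indices are chosen independently of the data, and by $s_2$ bits that may depend on the whole sample. If $s_1+s_2\ge1$, then
\[
\sup_{\mu:\,\mu(\fM)=1}\E\fW_p(\mu,\tilde\mu)\gtrsim(s_1+s_2)^{-1/d}.
\]
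\end{propos}

Such sets exist for every $d\le D$. By Proposition~\ref{relation}(c), the bound therefore applies to $\cP_{p,d}(A)$ when $2p<d\le D$ and $A$ is large enough. With $s_1=n$, it shows that $n^{-1/d}$ is the minimax rate. With $s_1=2m$ and $s_2=\lceil\log_2m\rceil$ bits for $R$, it shows that the term $m^{-1/d}$ in Theorem~\ref{mainthm} is necessary. With $s_1=0$, it shows that any model attaining the rate, whatever its architecture, must store at least order $n$ bits.

\section{Conclusions}\label{conclusions}
The intrinsic Wasserstein rate of diffusion models does not need an optimization oracle or a network of size $n^{\Theta(D/d)}$. SGD on a random-feature network of near-linear size attains it.

The result has limitations. Only the output layer is trained, so we say nothing about the nonconvex training of hidden layers, nor about the minimizer over the full ReLU class of \citet{cbb}. The factor $(\log m)^{\cO(D)}$ makes the near-linear cost an asymptotic statement for fixed $D$. Each gradient step touches $\cO(Dm)$ weights, so the arithmetic cost of training is $\widetilde{\cO}(n^2)$. Finally, like the theorem it improves, our bound passes through the empirical measure. It neither rules out memorization nor gains from smoothness of a density.

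\appendix
\section*{Appendices}

\section{Relations between $d_p$ and $d^\star_{p,q}$}\label{ap_dim}
\begin{proof}[Proof of Proposition~\ref{relation}]
\textbf{Part (a).} One direction follows from $b_{n,p}(\mu)\le\fW_p(\mu,\hmu_n)$. The other is Lemma~\ref{gap}(a).

\textbf{Part (b).} We split off pieces of mass $1/n$, in the manner of \citet{chevallier}. Let $d>d^\star_{p,q}(\mu)$ and $\alpha=q/(q-p)\le2$. The map $s\mapsto s/(s-2p)$ decreases. Hence, for every large $j$, there is a set $S_j$ with $\mu(S_j^{\mathsf c})\le2^{-j\alpha dp/(d-2p)}$ that meets at most $3^D2^{jd}$ dyadic cubes of side $2^{-j}$. For large $n$, choose $j_0\le j_1$ with $2^{j_0d}\asymp n^{1-2p/d}$ and $2^{j_1d}\asymp n$. The set $S=\bigcap_{j=j_0}^{j_1}S_j$ satisfies $\mu(S^{\mathsf c})\lesssim n^{-\alpha p/d}$.

For $j=j_1,j_1-1,\dots,j_0$, and in each cube of side $2^{-j}$, remove from what remains of $\mu|_S$ as many pieces of mass exactly $1/n$ as possible. Move these pieces to the center of the cube. After level $j$, the remaining mass in $S$ is at most $3^D2^{jd}/n$. The total $p$-th power cost is therefore
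\[
\lesssim2^{-j_1p}+\sum_{j<j_1}2^{-jp}\,2^{jd}/n\lesssim n^{-p/d}.
\]
The mass not yet moved is a multiple of $1/n$, and it is $\lesssim n^{-\alpha p/d}+n^{-2p/d}\lesssim n^{-\alpha p/d}$. By H\"older's inequality, moving it to the origin costs $\lesssim\sM_q^p(\mu)\,n^{-p/d}$. Thus $b_{n,p}(\mu)\lesssim n^{-1/d}$.

\textbf{Part (c).} Use the same construction with $S=\fM$ and $j_0=0$. The mass left at the end is $\cO(1/n)$ and lies in the bounded set $\fM$.

\textbf{Part (d).} On a line, let $\mu(\{2^j\})\propto j^{-2}2^{-jq}$ for $j\ge1$. Then $\sM_q(\mu)<\infty$ and $\sN_\epsilon(\mu,\tau)\lesssim\log(2/\tau)$, so $d^\star_{p,q}(\mu)=2p$. Also $\int_{|x|>t}|x|^p\diff\mu\gtrsim t^{p-q}(\log t)^{-2}$ for large $t$. If $\mu\in\cP_{p,d}(A)$, letting $m\to\infty$ in Lemma~\ref{gap}(b) gives $(q-p)(1/p-1/d)\ge p/d$. This is the inequality $d\ge pq/(q-p)$.
\end{proof}

\paragraph{The Example of Section~\ref{example}}
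The density decreases radially and $\mu(\|x\|>t)\asymp t^{-3}$. For small $\tau$, a set of mass $1-\tau$ thus has three-dimensional volume $\gtrsim1/\tau$, so $\sN_\epsilon(\mu,\tau)\gtrsim\epsilon^{-3}\tau^{-1}$. Since $q/(q-1)>3/2$, every $s$ admissible in the definition of $d^\star_{1,q}$ satisfies $s\ge3+\frac{3s}{2(s-2)}$. This forces $s\ge(13+\sqrt{73})/4>5.38$. On the other hand, every law on $\Real^3$ with a finite second moment has $\E\fW_1(\mu,\hmu_n)\lesssim n^{-1/3}$ \citep[Theorem~1]{fournier}. Hence $\mu\in\cP_{1,3}(A)$ for some $A$.

\section{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{mainthm}]
We always have $\fW_p(\mu,\sgd)\le A+m$. By enlarging $C$, we may assume that $m$ exceeds any given constant depending on $D,p,d,A$. The triangle inequality gives
\[
\fW_p(\mu,\sgd)\le\fW_p(\mu,\hmu_n)+\fW_p(\hmu_n,\nu)+\fW_p(\nu,\sgd).
\]
Lemma~\ref{gap}(a) bounds the first term. Lemma~\ref{gap}(b) gives $\E\fW_p^p(\hmu_n,\nu)\le\int_{\|x\|>m}\|x\|^p\diff\mu\le Cm^{-p/d}$.

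Let $\mu'=\E\nu$, the image of $\mu$ under $[\cdot]_m$. This map is $1$-Lipschitz and fixes the origin, so $\mu'\in\cP_{p,d}(A)$. By Jensen's inequality and Lemma~\ref{gap}(c),
\[
\E\cR_m(\nu)\le\cR_m(\mu')\le C\ell^{p+1}m^{-p/d}.
\]
Also $\E\sM_p^p(\nu)\le A^p$. Inserting these bounds into Lemma~\ref{oracle} and taking $p$-th roots proves the inequality.

\emph{ReLU features and rounding.} The proof of Lemma~\ref{oracle} uses the network only through Theorem~\ref{training}(c) and the clipping in \eqref{sampler}. Every input \eqref{input} with $\|Z\|\le\ell$ lies in $\mathbb D=\{\|x\|\le m^4\}\times\Theta$. Suppose that $\|\tilde f_k-\hat f_k\|\le1/m$ on $\mathbb D$ whenever all training draws have $\|Z_t\|\le\ell$. Then
\[
\E\|[\tilde f_k(\xi)]_\ell-[\hat f_k(\xi)]_\ell\|^2\le2m^{-2}\le2\Delta_k^2,
\]
and the difference can be added to $\beta_k$. It remains to verify this supposition.

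By \citet[Theorem~III.8]{elbrachter}, the cosine is approximated within $\delta$ on $[-T,T]$ by a ReLU network of bounded width and depth $\cO(\log^2(1/\delta)+\log\lceil T\rceil)$. This gives a network $\tilde\Phi$ of the stated size with $\|\tilde\Phi-\Phi\|\le m^{-4}$ on $\mathbb D$. For both feature maps, the linear part of the update \eqref{sgd} has operator norm at most one. Hence $\|a_t\|\le t\ell/4$ and
\[
\|\tilde a_{t+1}-a_{t+1}\|\le\|\tilde a_t-a_t\|+m^{-4}(\|a_t\|+\ell).
\]
The two predictors thus differ by $\cO(\ell m^{-2})$ on $\mathbb D$. Rounding the entries of the output layer to the nearest multiple of $m^{-3}$ in $[-m^2,m^2]$ adds $\cO(m^{-2})$.
\end{proof}

\section{Generalization Error}
\subsection{Supporting Results}
The first lemma is the maximal agreement coupling \citep[see][]{vollering}. A similar multiscale matching is used by \citet{dereich}.

\begin{lemma}\label{coupling}
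Let $\sfP,\sfQ$ be laws of sequences $(x_0,\dots,x_J)$ in a Polish space, and let $\sfP_j,\sfQ_j$ be the laws of $x_{0:j}=(x_0,\dots,x_j)$. There is a coupling $(x,x')$ such that, for all $j$ and all measurable $\phi\ge0$,
\[
\E\big[\one\{x_{0:j}\ne x'_{0:j}\}\big(\phi(x_{0:j})+\phi(x'_{0:j})\big)\big]\le\int\phi\,\diff|\sfP_j-\sfQ_j| .
\]
\end{lemma}
\begin{proof}
Proceed through $j=J,\dots,0$, and let $\sfP',\sfQ'$ be the parts not yet coupled. The parts already coupled agree on $x_{0:j}$, so $\sfP'_j-\sfQ'_j=\sfP_j-\sfQ_j$. Draw a common prefix from $\sfP_j'\wedge\sfQ_j'$ and extend it by the conditional laws under $\sfP'$ and $\sfQ'$. What remains has prefix marginals $(\sfP_j-\sfQ_j)_+$ and $(\sfQ_j-\sfP_j)_+$, and only this part can disagree on $x_{0:j}$. After stage $0$, couple the remainder arbitrarily.
\end{proof}

\begin{lemma}\label{tree}
Let $\mu\in\cP_{p,d}(A)$ with $d\ge1$, and let $J\ge0$. There are random variables $X\sim\mu$ and $I_j,Y_j$, $0\le j\le J$, such that $I_j$ is uniform on $\{1,\dots,2^j\}$, both $Y_j$ and $I_{j-1}$ are functions of $I_j$, and, with $Y_{-1}=0$,
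\[
\E\|Y_j-Y_{j-1}\|^p\le(3A)^p2^{-jp/d},\qquad \E\|X-Y_J\|^p\le A^p2^{-Jp/d}.
\]
\end{lemma}
\begin{proof}
Let $\mu_j$ attain $b_{2^j,p}(\mu)$. Then $\fW_p(\mu_j,\mu_{j-1})\le3A2^{-j/d}$, and the atom of $\mu_0$ has norm at most $2A$. List each atom of $\mu_{j-1}$ twice. By Birkhoff's theorem, some optimal coupling of $\mu_j$ and $\mu_{j-1}$ is a two-to-one map on indices. Couple $X$ optimally with a uniform index $I_J$ of $\mu_J$, and obtain $I_{J-1},\dots,I_0$ from these maps. Let $Y_j$ be the atom of $\mu_j$ with index $I_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{gap}}
Write $Y_j-Y_{j-1}=e_j(I_j)$.

\textbf{Part (a).} Take $2^J\le n<2^{J+1}$ and $n$ independent copies of $(X,I_J)$. Replacing $X$ by $Y_J$, in $\mu$ and in $\hmu_n$, changes the expected distance by at most $2A2^{-J/d}$. Let $\hat\pi_j$ be the empirical law of $I_j$, so that $\E|\hat\pi_j(i)-2^{-j}|\le2^{-j}\sqrt{2^j/n}$. Couple the true and empirical laws of $(I_0,\dots,I_J)$ by Lemma~\ref{coupling}. Since $Y_J=\sum_je_j(I_j)$, Minkowski's inequality bounds the distance between the two laws of $Y_J$ by
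\[
2\sum_{j\le J}\Big(\sum_i\|e_j(i)\|^p\,|\hat\pi_j(i)-2^{-j}|\Big)^{1/p}.
\]
Its expectation is at most $6A\sum_{j\le J}2^{-j/d}(2^j/n)^{1/(2p)}$. As $d>2p$, this geometric sum is at most $C(p,d)An^{-1/d}$.

\textbf{Part (b).} From now on take $2^J\le m<2^{J+1}$. Each value of $I_j$ has probability $2^{-j}$, so $\|e_j(i)\|\le3A2^{j(1/p-1/d)}$. Hence $\|Y_J\|\le t_0$ for some $t_0\asymp m^{1/p-1/d}$. If $\|X\|>2t_0$, then $\|X\|\le2\|X-Y_J\|$, and (b) follows.

\textbf{Part (c).} The integral in $\cR_m(\mu)$ is at most $(2t_0)^p/m+\int_{\|x\|>2t_0}\|x\|^p\diff\mu\lesssim m^{-p/d}$.

Fix $k$ and put $\delta=\sigma_k/(4J+8)$. The event $E_*=\{\|X-Y_J\|>\delta\}$ has probability $\lesssim\delta^{-p}m^{-p/d}$. Outside $E_*$, let $E_j$ be the event that $j$ is the largest index with $\|e_j(I_j)\|>\delta$. If none of these events occurs, then $\|X\|\le\sigma_k/4$ and so $X\in Q_0$.

Let $\tau_j=\prob(\|e_j(I_j)\|>\delta)\le(3A/\delta)^p2^{-jp/d}$. On $E_j$, the variable $Y_j$ takes at most $2^j\tau_j$ values and $\|X-Y_j\|\le\sigma_k/4$. Thus $X$ lies in one of at most $2^{D+j}\tau_j$ cells. By the Cauchy--Schwarz inequality,
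\[
\sum_Q\psi\big(\prob(X\in Q,\ E_j)\big)\le\tau_j\sqrt{2^{D+j}/m}.
\]
Subadditivity of $\psi$ now gives
\[
\Psi_k(\mu)\le\prob(E_*)+\sum_{j\le J}\tau_j\sqrt{2^{D+j}/m}\lesssim\delta^{-p}m^{-p/d}.
\]
Therefore $\sigma_k^p\Psi_k(\mu)\lesssim\ell^pm^{-p/d}$, and there are $\cO(\ell)$ blocks. \qed

\section{Proof of the Oracle Inequality}
\subsection{Supporting Results}
The next lemma localizes the classical bounds on total variation by the Hellinger process \citep[Chapter~V]{jacod}.

\begin{lemma}\label{girsanov}
Suppose that, on a bounded time interval, $\sfQ$ has density process $L_t=\exp(M_t-S_t/2)$ with respect to $\sfP$. Here $M$ is a continuous local $\sfP$-martingale with $M_0=0$ and quadratic variation $S_t$. Let $S$ be the terminal value of $S_t$. Then, for every event $G$ and an absolute constant $C$,
\[
|\sfP-\sfQ|(G)\le C\ell\,\E_{\sfP}\big[\one_G(1\wedge\sqrt S)\big]+C\,\sfP(S\ge\ell^{-2})+C/m .
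\]
\end{lemma}
\begin{proof}
Let $\tau$ be the first time that $S_t=\ell^{-2}$, or the terminal time if there is none. Put
\[
B=\{|M_\tau|>\ell(\sqrt{S_\tau}\vee m^{-2})\},\qquad B'=\{S\ge\ell^{-2}\}.
\]
Both events are determined by time $\tau$. Apply the inequality $\sfP(|M_\tau|>x,\ S_\tau\le s)\le2e^{-x^2/(2s)}$ to $\{S_\tau\le m^{-4}\}$ and to each dyadic range of $S_\tau$ in $[m^{-4},1]$. This gives $\sfP(B)\le C\ell e^{-\ell^2/4}$. Moreover $\E_\sfP L_\tau^2=\E_\sfP[e^{2M_\tau-2S_\tau}e^{S_\tau}]\le e$, so $\sfQ(B)\le\sqrt{e\,\sfP(B)}\le C/m$.

Outside $B$ we have $|M_\tau|\le1$ and $L_\tau\le e$. Hence $\sfQ(B')\le e\,\sfP(B')+\sfQ(B)$. Outside $B\cup B'$, the terminal density $L$ equals $L_\tau$, and $|L-1|\le C\ell(\sqrt S+m^{-2})$. The claim follows from
\[
|\sfP-\sfQ|(G)\le\E_\sfP\big[|L-1|\one_{G\setminus(B\cup B')}\big]+(\sfP+\sfQ)(B\cup B').\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{oracle}}
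\textbf{Step 1: the two path laws.} Fix $k$, and let $v$ decrease from $4^K$ to $\sigma_k^2$. For $v=\sigma_j^2w(\theta)$ with $\theta\in[0,\pi)$, write $\xi_v=(\hX_v/\sigma_j,\theta)$. Read in this direction, $\hX_v$ is a diffusion with unit diffusion coefficient and drift $-f_j^\star(\xi_v)/\sqrt v$ \citep{haussmann}. Call its law $\sfP$. Given the network, let $\sfQ$ be the law of the interpolation of \eqref{sampler} with constant drift on each step, started from the law of $\hX_{v_0}$. Since $\|\hX_0\|\le m$ and $v_0\ge m^4$, starting instead from $\cN(0,(1+v_0)I_D)$ changes $\sfQ$ by $\cO(1/m)$ in total variation.

The drift of $\sfP$ has linear growth, because $\nu$ has bounded support, and the drift of $\sfQ$ is bounded. Both laws are therefore equivalent to that of a Brownian motion with the same initial law \citep[Chapter~7]{liptser}. So Lemma~\ref{girsanov} applies, with $S$ the integral of the squared difference of the drifts along $\hX$.

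\textbf{Step 2: the size of $S$.} Summing over the $N$ steps that make up block $j$, define
\[
S_j'=\frac1N\sum_i\alpha_j^2(\xi_{v_i})+\frac1{\sigma_j^2}\int_{\sigma_j^2}^{4\sigma_j^2}\|(g_j-f_j^\star)(\xi_v)\|^2\diff v,\qquad S_j''=\frac1N\sum_i\beta_j^2(\xi_{v_i}).
\]
The pair $(\hX_0,\xi_v)$ is distributed as in \eqref{input} with $\theta$ fixed, and each point of $\Theta$ has probability $1/(2N)$. Taking expectations over both the path and the training run, Theorem~\ref{training} gives
\begin{equation}\label{local}
\E[S_j'\one\{\hX_0\in Q\}]\precsim m^{-1}\ \text{ for each cell $Q$ of block $j$},\qquad \E S_j''\precsim\Delta_j^2 .
\end{equation}
On step $i$ of block $j$, the difference of the drifts has norm at most
\[
\sigma_j^{-1}\Big((\alpha_j+\beta_j)(\xi_{v_i})+\|g_j(\xi_{v_i})-g_j(\xi_v)\|+\|(g_j-f_j^\star)(\xi_v)\|+C\ell/N\Big).
\]
There are at most $2Km$ steps. Outside an event of negligible probability, $\|W_v-W_{v_i}\|\le\ell\sqrt{v_i-v_{i+1}}$ throughout every step. Then $\|\xi_v-\xi_{v_i}\|\le C\ell/\sqrt N$, and Theorem~\ref{training}(a) yields
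\begin{equation}\label{energy}
S\le C\sum_{j\ge k}(S_j'+S_j'')+C\ell^6/N .
\end{equation}

\textbf{Step 3: localized total variation.} Let $G$ be a path event that does not depend on the training run. We use \eqref{local} and the Cauchy--Schwarz inequality cell by cell. A cell $Q\ne Q_0$ contributes $\precsim\psi(\nu(Q))$ to $\E[\one_G(1\wedge\sqrt{S_j'})]$, and $Q_0$ contributes $\precsim\sqrt{\sfP(G)/m}$. Also $\E\sqrt{S_j''}\precsim\Delta_j$.

Since $\ell^6/N\le\ell^{-3}$, for large $m$ the bound \eqref{energy} implies
\[
\one\{S\ge\ell^{-2}\}\le C\ell^2\sum_{j\ge k}\big((1\wedge S_j')+S_j''\big).
\]
By \eqref{local}, the right side has expectation $\precsim\sum_{j\ge k}\Delta_j$. As $\Delta_j\le\Psi_j(\nu)+1/m$, Lemma~\ref{girsanov} gives
\begin{equation}\label{tv}
\E|\sfP-\sfQ|(G)\precsim\frac{\sfP(G)}{\sqrt N}+\sqrt{\frac{\sfP(G)}m}+\frac1m+\sum_{j\ge k}\Psi_j(\nu).
\end{equation}
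Let $G_k$ be the event that the path has norm above $2\ell\sigma_k$ at $v=\sigma_k^2$, and let $\pi_k=\nu(\|x\|>\ell\sigma_k)$. For large $m$ we have $\sfP(G_k)\le\pi_k+1/m$ and $\pi_k\le\nu(Q_0^{\mathsf c})$. Therefore
\[
\sqrt{\pi_k/m}\le\psi(\pi_k)+1/m\le\Psi_k(\nu)+1/m .
\]
For $G=G_k$, the right side of \eqref{tv} is thus at most a constant times
\[
r_k=\pi_kN^{-1/2}+m^{-1}+\sum_{j\ge k}\Psi_j(\nu).
\]

\textbf{Step 4: coupling.} Given the network, couple $(\hX_{\sigma_k^2})_k$ and $(\hY_{\sigma_k^2})_k$, listed from $k=K$ down to $k=-K$, by Lemma~\ref{coupling}. Then draw $\hX_0$ from its conditional law given the first sequence. Write $\hY=\hY_{4^{-K}}$.

Below the variance $\sigma_k^2$, the drift in \eqref{sampler} moves the sampler by at most $2\ell\int_0^{\sigma_k^2}v^{-1/2}\diff v=4\ell\sigma_k$. Outside an event of negligible probability, we thus have $\|\hY-\hY_{\sigma_k^2}\|\le5\ell\sigma_k$ and $\|\hX_0-\hX_{\sigma_k^2}\|\le\ell\sigma_k$. If also $\|\hX_0-\hY\|>10\ell\sigma_k$, then $\|\hX_{\sigma_k^2}-\hY_{\sigma_k^2}\|>4\ell\sigma_k$. In that case the two sequences disagree at level $k$, and one of them lies in $G_k$. Lemma~\ref{coupling} with $\phi=\one_{G_k}$ and Step~3 give
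\[
\prob(\|\hX_0-\hY\|>10\ell\sigma_k)\precsim r_k .
\]
Now $\|[\hX_0]_R-[\hY]_R\|\le2R\wedge\|\hX_0-\hY\|$ and $R\le m\le\sigma_{K-1}$. Summing over dyadic ranges,
\begin{align*}
\E\|[\hX_0]_R-[\hY]_R\|^p&\precsim\ell^p\Big(\sigma_{-K}^p+\sum_{k\ge-K:\ \sigma_k\le R}\sigma_k^pr_k\Big)\\
&\precsim\ell^p\Big(\frac{\sM_p^p(\nu)}{\sqrt N}+\frac{R^p}m+\sum_j\sigma_j^p\Psi_j(\nu)\Big).
\end{align*}
Let $I$ be the integral in $\cR_m(\nu)$. By the choice of $R$, we have $\nu(\|x\|>t)>1/m$ for $0\le t<R-1$, and $\nu(\|x\|>t)\le1/m$ for $t\ge R$. The first fact gives $(R-1)^p/m\le I$, so $R^p/m\le2^p(I+1/m)$. The second gives $\E\|\hX_0-[\hX_0]_R\|^p\le I$. The triangle inequality completes the proof. \qed

\section{Approximation and Optimization Error}
This appendix proves Theorem~\ref{training}. We drop the index $k$ and take $m$ large in terms of $D$. Let $\nu'$ be the law of $\hX_0/\sigma_k$, and let $\varphi_w(x)=(2\pi w)^{-D/2}\exp(-\sum_jx_j^2/(2w))$. Then
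\[
u(x,\theta)=\int\varphi_{w(\theta)}(x-y)\,\diff\nu'(y).
\]
Define
\[
h(x,\theta)=\int\frac{x-y}{\sqrt{w(\theta)}}\,\varphi_{w(\theta)}(x-y)\,\diff\nu'(y),\qquad \chi=\frac u{u+\rho},
\]
so that $f^\star=h/u$ and $g=h/(u+\rho)=\chi f^\star$.

On $\Real^D\times\Theta$, let $\diff\xi$ be Lebesgue measure times the uniform probability. The input \eqref{input} has density $u$. We write $\|\cdot\|_2$ and $\|\cdot\|_u$ for the norms of $L^2(\diff\xi)$ and $L^2(u\,\diff\xi)$.

\subsection{Analyticity of the Regularized Score}
\begin{lemma}\label{analytic}
Theorem~\ref{training}(a) holds. Moreover, there are real functions $g_0,\chi_0$, with all frequencies in $\{\|\omega\|_\infty\le\Omega/2\}$, such that $g-g_0$ and $\chi-\chi_0$ are negligible both in the supremum norm and in $\|\cdot\|_2$.
\end{lemma}
\begin{proof}
Consider a complex point $\zeta=(x+\mathrm is,\theta+\mathrm i\tau)$ with $\|s\|,|\tau|\le r_0$, where $r_0$ is small, and put $r=\|x-y\|$. Passing from $(x,\theta)$ to $\zeta$ multiplies $\varphi_{w(\theta)}(x-y)$ by $e^\varepsilon$, where $|\varepsilon|\le C_1r_0(1+r^2)$ and $C_1=C_1(D)$. Choose $r_0=c_1/\ell$ so that $C_1r_0(1+32\ell)\le1/4$.

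If $r^2\le32\ell$, then $|e^\varepsilon-1|\le0.3$. For every $r$, the real and complex kernels both have modulus at most $e^{-r^2/16}$, and this is at most $m^{-2}$ when $r^2>32\ell$. Hence
\[
|u(\zeta)-u(x,\theta)|\le0.3\,u(x,\theta)+2m^{-2},\qquad \|h(\zeta)\|\le C\sqrt\ell\,\big(u(x,\theta)+m^{-2}\big).
\]
Since $\rho\ge4m^{-2}$, we get $|u(\zeta)+\rho|\ge(u(x,\theta)+\rho)/2$. So $g$ and $\chi$ are holomorphic on this tube, and $\|g\|\le C\sqrt\ell$ there. Cauchy's estimate gives the Lipschitz bound.

On the tube, $\|g\|$ and $|\chi|$ are also at most $Cm\int(1+r)e^{-r^2/16}\diff\nu'(y)$. This bound vanishes as $\|x\|\to\infty$, and its integral over $x$ is $\cO(m)$. Take Fourier transforms on $\Real^D\times(\Real/2\pi\mathbb Z)$, and shift the contour in the coordinate of largest frequency. Both transforms are then at most $Cm\,e^{-r_0\|\omega\|_\infty}$.

Define $g_0$ and $\chi_0$ by discarding the frequencies with $\|\omega\|_\infty>\Omega/2$. As $r_0\Omega/2\ge c_1\ell^2$, the discarded parts are negligible in $L^\infty(\diff x)$ and in $L^2(\diff x)$, uniformly in $\theta$.
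\end{proof}

\subsection{Estimates on a Single Cell}
Given the features, let $\Sigma=\E[\Phi(\xi)\Phi(\xi)^\top]$ and $H=\Sigma+\lambda I$.

\begin{lemma}\label{cell}
Theorem~\ref{training}(b) holds. Moreover,
\begin{equation}\label{mass}
\|1-\chi\|_u^2+\rho\|\chi\|_2^2+\rho\|g\|_2^2\precsim\Delta ,
\end{equation}
and, for every realization of the features and every cell $Q$,
\begin{equation}\label{leverage}
\E\big[\Phi(\xi)^\top H^{-1}\Phi(\xi)\,\one\{\hX_0\in Q\}\big]\precsim1 .
\end{equation}
\end{lemma}
\begin{proof}
If $\hX_0\in Q$ and $\|Z\|\le\ell$, the spatial part of $\xi$ lies in a fixed ball $B_Q$ of radius $3\ell$. Since $u(1-\chi)\le\rho$, for every fixed $\theta$ we have
\begin{equation}\label{ball}
\E\big[(1-\chi(\xi))\one\{\hX_0\in Q,\ \|Z\|\le\ell\}\big]\le\rho\operatorname{vol}(B_Q)\precsim m^{-1}.
\end{equation}
Jensen's inequality gives $\E e^{\|f^\star(\xi)\|^2/4}\le\E e^{\|Z\|^2/4}=2^{D/2}$. So the event $\{\|Z\|\vee\|f^\star(\xi)\|>\ell\}$ contributes negligibly to the second moments of $Z$ and $f^\star(\xi)$. As $f^\star-g=(1-\chi)f^\star$, Theorem~\ref{training}(b) follows from \eqref{ball}.

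In the same way,
\[
\E\big[(1+\|Z\|^2)(1-\chi(\xi))\one\{\hX_0\in Q\}\big]\precsim\nu(Q)\wedge m^{-1},
\]
where the bound by $\nu(Q)$ uses the independence of $Z$ and $\hX_0$. We have the identity $u(1-\chi)^2+\rho\chi^2=u(1-\chi)$, which also gives $\rho\|g\|^2\le u(1-\chi)\|f^\star\|^2$. The left side of \eqref{mass} is therefore at most $\E[(1+\|Z\|^2)(1-\chi(\xi))]$. Summing over cells proves \eqref{mass}.

For \eqref{leverage}, the event $\{\|Z\|>\ell\}$ contributes negligibly, because $\Phi^\top H^{-1}\Phi\le1/\lambda$. On $B_Q$, expand each feature in $x$ about the center, up to degree $J=\lceil\ell^5\rceil$. The phase varies by at most $C\ell^4$, so the remainder is at most $(eC\ell^4/J)^J\le\sqrt\lambda$. The expansions involve only monomials in $x$, multiplied by $\cos j\theta$ or $\sin j\theta$ with $0\le j\le\Omega$. Thus, on $B_Q\times\Theta$, the vector $\Phi$ stays within $\sqrt\lambda$ of a subspace of dimension $r\le(J+1)^D(2\Omega+1)$.

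Let $\Sigma_Q=\E[\Phi\Phi^\top\one\{\xi\in B_Q\times\Theta\}]\preceq\Sigma$. Its eigenvalues beyond the $r$ largest sum to at most $\lambda$. Hence
\[
\operatorname{tr}(\Sigma_QH^{-1})\le\operatorname{tr}\big(\Sigma_Q(\Sigma_Q+\lambda I)^{-1}\big)\le r+1\precsim1.\qedhere
\]
\end{proof}

\subsection{Approximation by Random Features}
The recursion \eqref{sgd} acts on the $D$ output coordinates separately. From here on, $Z$, $h$, $g$, $g_0$ and $\hat f$ denote a single coordinate, and $a\in\Real^{4m}$. Define
\[
a^\circ=V\int g\,\Phi\,\diff\xi,\qquad e=g-\Phi^\top a^\circ .
\]
Since $h-ug=\rho g$ and $\rho=V\lambda$, every realization of the features satisfies
\begin{equation}\label{identity}
\E\big[(Z-g(\xi))\Phi(\xi)\big]=\int(h-ug)\Phi\,\diff\xi=\lambda a^\circ .
\end{equation}
If $e$ were zero, this would be the first-order condition for $a^\circ$ to minimize the penalized loss. To measure the effect of $e$, let
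\[
\cC(f)=\inf_a\big\{\|f-\Phi^\top a\|_u^2+\lambda\|a\|^2\big\}.
\]
The functional $\sqrt{\cC}$ is a seminorm, and $\cC(f)\le\|f\|_u^2$. The next proof applies Maurey's sampling argument \citep[see][]{barron} twice, so that each half of the features corrects the error of the other half.

\begin{lemma}\label{features}
$\E\,\cC(e)\precsim\Delta^2$ and $\E\|a^\circ\|^2\precsim m$.
\end{lemma}
\begin{proof}
Let $\cF f(\omega)=\int f(\xi)e^{-\mathrm i\langle\omega,\xi\rangle}\diff\xi$ be the Fourier transform on the group $\Real^D\times\Theta$. Since $N>\Omega$, the set $\fF$ embeds in the dual group, where its Plancherel measure is $V$. For a real $f\in L^2(\diff\xi)$ and a set $I$ of at least $m$ feature indices, put
\[
T_If(\xi)=\frac V{|I|}\sum_{i\in I}\operatorname{Re}\big(\cF f(\omega_i)e^{\mathrm i\langle\omega_i,\xi\rangle}\big).
\]
By Plancherel's theorem, $\E|\cF f(\omega_i)|^2\le\|f\|_2^2/V$. This has two consequences.
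\begin{enumerate}
\item[(i)] $T_If=\Phi^\top a$ for a vector $a$ with $\E\|a\|^2\le2V\|f\|_2^2$.
\item[(ii)] If $\cF f$ vanishes outside $\fF$, then $T_If(\xi)$ is unbiased for $f(\xi)$ by Fourier inversion, and $\E|T_If(\xi)-f(\xi)|^2\le V\|f\|_2^2/m$ for every $\xi$.
\end{enumerate}
Write $T$ for $T_I$ with the full index set. The vector in (i) for $Tg$ is $a^\circ$. So (i) and \eqref{mass} give $\E\|a^\circ\|^2\precsim m$.

Split the indices into halves $I_1,I_2$, and put $e_j=g_0-T_{I_j}g_0$. Then
\[
e=\tfrac12(e_1+e_2)+(g-g_0)-T(g-g_0).
\]
The last two terms have negligible mean square, by Lemma~\ref{analytic} and (i). By symmetry, it suffices to bound $\E\,\cC(e_1)$. By (ii) and \eqref{mass},
\[
\sup_\xi\E e_1(\xi)^2\le\varepsilon^2:=\rho\|g_0\|_2^2\precsim\Delta .
\]
Condition on the frequencies in $I_1$. The function $e_1$ is then the sum of $g_0$ and finitely many sinusoids, all with frequencies in $\{\|\omega\|_\infty\le\Omega/2\}$. Hence $\chi_0e_1$ belongs to $L^2(\diff\xi)$ and has its spectrum in $\fF$.

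Use $T_{I_2}(\chi_0e_1)$ as a candidate in the definition of $\cC(e_1)$. Apply (i) and (ii) to the independent frequencies in $I_2$, and then average over $I_1$. This gives
\begin{align*}
\E\,\cC(e_1)&\le2\E\|(1-\chi_0)e_1\|_u^2+(2V/m+2V\lambda)\,\E\|\chi_0e_1\|_2^2\\
&\le4\varepsilon^2\big(\|1-\chi_0\|_u^2+\rho\|\chi_0\|_2^2\big)\precsim\Delta^2 .
\end{align*}
The last step uses \eqref{mass}. Negligible terms are absorbed because $\Delta\ge1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{training}(c)}
We use the linear decomposition of least-squares SGD \citep{bach,jain}, centered at $a^\circ$. Condition on the features. Write $\Phi_t=\Phi(\xi_t)$ and
\[
H_t=\Phi_t\Phi_t^\top+\lambda I,\qquad \zeta_t=(Z_t-g(\xi_t))\Phi_t-\lambda a^\circ .
\]
Then $\E H_t=H$ and $0\preceq H_t\preceq2I$. By \eqref{identity}, $\E\zeta_t=0$. We have $|g|\le\ell$, and the event $\{|Z_t|>\ell\}$ contributes at most $\lambda I$ to $\E[(Z_t-g(\xi_t))^2\Phi_t\Phi_t^\top]$. Therefore $\E\zeta_t\zeta_t^\top\preceq\kappa H$ with $\kappa=4\ell^2$.

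The recursion \eqref{sgd} reads
\[
a_{t+1}-a^\circ=(I-\tfrac14H_t)(a_t-a^\circ)+\tfrac14\zeta_t+\tfrac14e(\xi_t)\Phi_t .
\]
Hence $a_t-a^\circ=\eta_t+\eta_t'+\eta_t''$, where $\eta_0=\eta_0'=0$, $\eta_0''=-a^\circ$ and
\begin{align*}
\eta_{t+1}&=(I-\tfrac14H_t)\eta_t+\tfrac14\zeta_t,\\
\eta'_{t+1}&=(I-\tfrac14H_t)\eta'_t+\tfrac14e(\xi_t)\Phi_t,\\
\eta''_{t+1}&=(I-\tfrac14H_t)\eta''_t .
\end{align*}
With bars denoting averages over $m\le t<2m$,
\begin{equation}\label{three}
\hat f-g=\Phi^\top\bar\eta+(\Phi^\top\bar\eta'-e)+\Phi^\top\bar\eta'' .
\end{equation}

\textbf{The noise term.} The vector $\eta_t$ has mean zero and is independent of $(H_t,\zeta_t)$. We claim that $\E\eta_t\eta_t^\top\preceq\frac\kappa4I$. This holds at $t=0$. If it holds at $t$, then $(I-\frac14H_t)^2\preceq I-\frac14H_t$ gives
\[
\E\eta_{t+1}\eta_{t+1}^\top\preceq\tfrac\kappa4(I-\tfrac14H)+\tfrac\kappa{16}H=\tfrac\kappa4I .
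\]
Now write $\eta_{t+1}=(I-\frac14H)\eta_t+\frac14\tilde\zeta_t$, where $\tilde\zeta_t=\zeta_t+(H-H_t)\eta_t$. The $\tilde\zeta_t$ are martingale differences. Since $\E\eta_t=0$ and $\E(H-H_t)^2\preceq\Sigma$, their covariances are at most $2\kappa H$. Unrolling the recursion gives
\[
\bar\eta=\frac1m\sum_{s<2m}\Gamma_s\tilde\zeta_s,\qquad \Gamma_s=\frac14\sum_{t=m\vee(s+1)}^{2m-1}(I-\tfrac14H)^{t-1-s}.
\]
Each $\Gamma_s$ commutes with $H$ and satisfies $0\preceq\Gamma_s\preceq H^{-1}$. Thus $\E\bar\eta\bar\eta^\top\preceq(4\kappa/m)H^{-1}$. By \eqref{leverage}, for every cell $Q$,
\[
\E\big[(\Phi(\xi)^\top\bar\eta)^2\one\{\hX_0\in Q\}\big]\precsim m^{-1}.
\]

\textbf{The feature term.} We use the regret argument of \citet{cesa}. The sequence $\eta_t'$ is SGD on the losses
\[
F_t(a)=\tfrac12(\Phi_t^\top a-e(\xi_t))^2+\tfrac\lambda2\|a\|^2 .
\]
These are convex, nonnegative and $2$-smooth, so $\|\nabla F_t\|^2\le4F_t$. For any fixed $a$, it follows that
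\[
\|\eta'_{t+1}-a\|^2\le\|\eta_t'-a\|^2-\tfrac14F_t(\eta_t')+\tfrac12F_t(a).
\]
Sum over $t<2m$ and take expectations. With $F=\E F_t$, convexity gives
\[
\E\|\Phi^\top\bar\eta'-e\|_u^2\le\frac2m\sum_{t<2m}\E F(\eta_t')\le\frac8m\|a\|^2+8F(a).
\]
Since $\lambda\ge1/m$, the infimum of the right side over $a$ is at most $12\,\cC(e)$. By Lemma~\ref{features}, its average over the features is $\precsim\Delta^2$.

\textbf{The initial term.} For $t\ge m$, we have $\|\eta_t''\|\le(1-\lambda/4)^m\|a^\circ\|\le e^{-\ell^2/4}\|a^\circ\|$. By Lemma~\ref{features}, $\E\|\bar\eta''\|^2$ is negligible.

Let $\alpha$ be the sum, over the $D$ output coordinates, of the absolute value of the first term in \eqref{three}. Let $\beta$ be the corresponding sum for the other two terms. The vector $g_k$ has norm at most $\ell$, so clipping does not increase the distance to it. This proves part (c), and with it Theorem~\ref{training}. \qed

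\section{Proof of Proposition~\ref{lower}}
Let $J=2(s_1+s_2)$. Choose $2J$ points $x_{j,0},x_{j,1}\in\fM$, $1\le j\le J$, at mutual distances at least $\epsilon\asymp J^{-1/d}$. For $\tau\in\{0,1\}^J$, put $\mu_\tau=\frac1J\sum_j\delta_{x_{j,\tau_j}}$. With $d_H$ the Hamming distance, $\fW_1(\mu_\tau,\mu_{\tau'})\ge\epsilon\,d_H(\tau,\tau')/J$. If $\mu_{\hat\tau}$ is a member of this family nearest to $\tilde\mu$ in $\fW_1$, then
\[
\fW_p(\tilde\mu,\mu_\tau)\ge\fW_1(\tilde\mu,\mu_\tau)\ge\epsilon\,d_H(\tau,\hat\tau)/(2J).
\]
Draw $\tau$ uniformly. Condition on the auxiliary randomness and on the pair indices $j$ of the $s_1$ observations, all of which are independent of $\tau$. Each of these observations then carries one bit, so $\hat\tau$ ranges over a fixed set of at most $2^{J/2}$ values. By Hoeffding's inequality and a union bound,
\[
\prob\big(d_H(\tau,\hat\tau)\le J/20\big)\le2^{J/2}e^{-0.405J}\le0.9,
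\]
because $J\ge2$. The average risk is therefore at least $\epsilon/400$. \qed

\end{document}
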